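# Counting Parametric Global Minimum Cuts Below the Interleaving Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karger showed that when the edge costs of an $n$-vertex graph range over the nonnegative combinations of $k$ nonnegative criteria that keep the graph connected, only $O(n^{k+1})$ cuts ever become minimum. We prove a bound of $O(n^{0.97k+2})$ under the same hypotheses. The new exponent is smaller for every $k\ge 34$, and the saving is a factor of $n^{\Omega(k)}$. For fixed $k\ge4$ we also construct graphs with $\Omega(n^{2.006\lfloor k/4\rfloor})$ such cuts. The coefficient of $k$ in the exponent, previously confined to $[1/2,1]$, is therefore bounded away from both endpoints. The upper bound comes with a randomized enumeration algorithm, and has analogues for constant-factor approximate min-cuts, cuts into a constant number of parts, and hypergraphs of constant rank.

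**Keywords:** Minimum cuts, Parametric optimization, Branching, Enumeration

## 1. INTRODUCTION

In the *parametric* minimum cut problem, each edge $e$ of an $n$-vertex graph has $k$ costs $c_1(e),\dots,c_k(e)$, called criteria. A parameter vector $\mu$ combines them into one cost $c_\mu(e)=\sum_i\mu_ic_i(e)$. The basic counting question asks how many cuts are minimum for at least one $\mu$.

For one criterion the answer is $\binom n2$ [DKL76]. Mulmuley [Mul99] gave a polynomial bound for two criteria. Aissi et al. [AMMQ15] proved a bound of $O(m^kn^2\log^{k-1}n)$ for $m$ edges and fixed $k$, allowing the criteria to have either sign. For nonnegative criteria and parameters, Karger [Kar16] reduced this to $O(n^{k+1})$ by interleaving $k$ runs of the Contraction Algorithm. Later work on multicriteria cuts [AMQ19, BCX20, CXZ26] continues to quote this bound. Karger also built graphs with $\Omega(n^{k/2})$ parametric min-cuts. He regarded the upper bound as the natural one and conjectured that the lower bound could be raised.

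A parametric min-cut for a positive $\mu$ is Pareto-optimal, so one might try to make progress by counting Pareto-optimal cuts. However, Beideman, Chandrasekaran and Xu [BCX20] showed that there can be $\Omega(n^k)$ of those. That route cannot lower the coefficient of $k$ in the exponent.

### 1.1 Results

We use the hypotheses of [Kar16] throughout. All $c_i(e)$ are nonnegative, and we consider only *admissible* parameters, meaning that $\mu\ge0$ and the edges with $c_\mu(e)>0$ connect the graph.

Our main result is that the number of parametric min-cuts is $O(n^{0.97k+2})$. This improves Karger's exponent for all $k\ge34$; it gives no improvement for smaller $k$. For $k\ge67$ the exponent is less than $k$, so the worst-case number of parametric min-cuts is polynomially smaller than the worst-case number of Pareto-optimal cuts.

We also confirm that the lower bound can be raised. Four criteria can produce $\Omega(n^{2.006})$ parametric min-cuts, and any fixed $k\ge4$ can produce $\Omega(n^{2.006\lfloor k/4\rfloor})$. For fixed $k$, the worst-case exponent thus lies between $0.5015k-O(1)$ and $0.97k+2$.

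The coefficient $0.97$ carries over to approximate and multi-way cuts and to hypergraphs, when the approximation factor, number of parts and rank are constant. For fixed $k$ and rational costs, we can also list all parametric min-cuts with high probability, in time $n^{0.97k}$ times a polynomial in the input size whose degree does not depend on $k$.

### 1.2 Method

Karger reduces the problem to a question about $k$ ordered lists of edges: how many cuts can be obtained by contracting a prefix of each list? He answers it by counting the ways to share $n-2$ contractions among the lists. That count uses only the rank function, and it is exact for lists of generic vectors. To improve it we must use something special to graphs.

We use the fact that an edge has only two endpoints. It lets us find a *test cut* that the prefixes are fairly likely to miss. Any choice of prefixes that produces a different cut must cross the test cut, so we branch on the first list that does so. We then repeat the argument in each branch. The branching rule is the one Monien and Speckenmeyer [MS85] used for short clauses, and we analyze it with a potential function, in the manner of measure and conquer [FGK09]. The main work is to choose a potential for which a good test cut always exists.

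## 2. THE ANALYSIS

A cut is an unordered partition of the vertices into two nonempty parts. Borrowing Karger's word, we say a cut is *minimish* if it is a min-cut under $c_\mu$ for some admissible $\mu$. Put $\gamma=0.97$.

**THEOREM 2.1.** *An $n$-vertex graph with $k$ nonnegative criteria has at most $2^{O(k)}\,n^2(1+n/k)^{0.97k}$ minimish cuts. In particular it has $O(n^{0.97k+2})$ of them. The implied constants are absolute.*

### 2.1 Prefix Partitions

A *list system* $\mathcal L$ on $n$ vertices consists of $k$ sequences of edges, each of which forms a forest. We write $m_i$ for the length of list $i$, and treat edges in different lists as distinct. Choose a prefix of each list, possibly empty. The connected components of the union of these prefixes form a *prefix partition*. Let $N_r(\mathcal L)$ be the number of distinct prefix partitions with exactly $r$ blocks.

**THEOREM 2.2.** *Every list system satisfies $N_r(\mathcal L)\le 2^{O(k+r)}(1+n/k)^{\gamma k}$ for all $r\ge1$.*

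An arbitrary edge sequence can be *thinned* to a forest by deleting each edge that is a loop or closes a cycle with earlier edges. Thinning does not change which partitions arise from prefixes.

We will need the simple bound
$$N_r(\mathcal L)\le\binom{n+k}{k}.\tag{1}$$
To see it, contract the prefixes one list at a time. The result is determined by the number of merges made by each list, and these $k$ numbers sum to at most $n$. This argument and the following reduction are from [Kar16].

**PROOF OF THEOREM 2.1 FROM THEOREM 2.2.** Draw independent exponential variables $\xi_{i,e}$ of rate 1. Let list $i$ contain the edges with $c_i(e)>0$, in increasing order of $\xi_{i,e}/c_i(e)$. Thin these lists to obtain $\mathcal L$.

Fix an admissible $\mu$, and contract each edge $e$ at time $\min_i\xi_{i,e}/(\mu_ic_i(e))$, where division by zero gives $\infty$. These times are independent and exponential with rates $c_\mu(e)$, so this is the Contraction Algorithm for $c_\mu$. When two vertices remain, they define any given min-cut with probability at least $\binom n2^{-1}$ [KS96]. At every moment the contracted edges are a union of prefixes of the unthinned lists.

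Hence each minimish cut is a prefix partition of $\mathcal L$ with probability at least $\binom n2^{-1}$. Since $\mathcal L$ does not depend on $\mu$, there are at most $\binom n2\,\mathbb E[N_2(\mathcal L)]$ minimish cuts. This gives the first claim.

If $n\ge k$, the second claim follows because $2^{O(k)}(2/k)^{\gamma k}$ is bounded. If $n<k$, it follows because the graph has fewer than $2^{n-1}$ cuts. $\square$

### 2.2 A Special Case

The following illustration is not needed for the proof, but shows where the saving comes from. Suppose all lists have the same length $m=2n/k$, so that typical prefixes contain about $n$ edges in total. There are about $m^k$ choices of prefixes, and the average degree is 4.

Suppose some vertex $v$ has just four edges, lying at the midpoints of lists $1,\dots,4$. To produce any cut other than the one around $v$, the prefixes must include one of these edges. Say the first one included belongs to list $j$. Then we may contract the first half of list $j$ and discard the second halves of lists $1,\dots,j-1$. This leaves a fraction $2^{-j}$ of the choices. Since
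$$2^{-\gamma}+4^{-\gamma}+8^{-\gamma}+16^{-\gamma}<1,$$
this step is consistent with an inductive bound of $(m^k)^\gamma$ on the number of cuts.

In general the lists have unequal lengths, the degrees can be large, and edges can lie anywhere in their lists. We next define a potential that handles all three difficulties.

### 2.3 The Potential and the Induction

Let $Z_m(z)=1+z+\dots+z^m$, and define
$$\Phi(\mathcal L)=\min_{0<z\le1}\ z^{-n}\prod_{i=1}^kZ_{m_i}(z).$$
This is the generating-function bound on the number of choices of prefixes with total length at most $n$. It cannot increase when $n$ or any $m_i$ decreases. Substituting $z=n/(n+k)$ for the upper bound, we get
$$1\le\Phi(\mathcal L)\le \mathrm e^k(1+n/k)^k.\tag{2}$$

Fix a minimizing $z$. If $e$ is edge number $t$ of list $i$, put
$$u_e=\frac{z^t+\dots+z^{m_i}}{Z_{m_i}(z)}\in(0,1).$$
This is the probability that a random prefix contains $e$, when length $a$ is chosen with probability proportional to $z^a$. The derivative of $\ln\big(z^{-n}\prod_i Z_{m_i}(z)\big)$ with respect to $\ln z$ is $\sum_eu_e-n$. At a minimum over $(0,1]$ it cannot be positive, so
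$$\sum_eu_e\le n.\tag{3}$$

Give edge $e$ the *weight* $\omega(u_e)$, where
$$\omega(u)=0.11\ln\frac1{1-u}+0.031\left(u+\sqrt{u(1-u)}\right).$$
Two lemmas drive the proof. The first finds a test cut of small weight, and the second shows that branching on such a cut is profitable. Let $\delta=1/30000$.

**LEMMA 2.3.** *If $n>200k$, the edges crossing some cut have total weight at most $0.496$.*

**LEMMA 2.4.** *If $1>u_1\ge\dots\ge u_d>0$ and $\sum_j\omega(u_j)\le0.496$, then*
$$\sum_{j=1}^d\Big(u_j\prod_{i<j}(1-u_i)\Big)^{\gamma}\le1-\delta.$$

We prove them in Sections 2.4 and 2.5.

**PROOF OF THEOREM 2.2.** We show by induction on $n$ that, for all $r\ge1$,
$$N_r(\mathcal L)\le(201\mathrm e)^k\,\delta^{-r}\,\Phi(\mathcal L)^\gamma.\tag{4}$$
By (2), this suffices. The case $r=1$ is trivial, and the case $n\le200k$ follows from (1).

Otherwise, let $S$ be one side of the cut from Lemma 2.3. Suppose lists $1,\dots,d$ are the ones containing a crossing edge, where $d=0$ is allowed. Let $t_i$ be the position of the first crossing edge in list $i$, and let $u_i$ be the value $u_e$ of that edge. Number the lists so that $u_1\ge\dots\ge u_d$. Lemma 2.4 applies to these values.

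For each $r$-block prefix partition, fix prefix lengths $a_1,\dots,a_k$ that produce it. We divide the partitions into branches.

*Branch 0: $a_i<t_i$ for all $i\le d$.* Shorten each list $i\le d$ to $t_i-1$ edges. No edge now crosses the test cut, so we can identify a fixed vertex of $S$ with a fixed vertex outside $S$ and the lists remain forests. Call the resulting system $\mathcal L_0$. Each partition in this branch becomes an $(r-1)$-block prefix partition of $\mathcal L_0$. We recover it by splitting the merged block along $S$. Also $\Phi(\mathcal L_0)\le\Phi(\mathcal L)$.

*Branch $j$, for $1\le j\le d$: $a_j\ge t_j$, and $a_i<t_i$ for all $i<j$.* Shorten each list $i<j$ to $t_i-1$ edges, contract the first $t_j$ edges of list $j$, and thin all lists. The resulting system $\mathcal L_j$ has $n-t_j$ vertices, because list $j$ is a forest. The partitions in this branch correspond to distinct $r$-block prefix partitions of $\mathcal L_j$. We have
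$$\frac{Z_{t_i-1}(z)}{Z_{m_i}(z)}=1-u_i,\qquad\frac{z^{t_j}Z_{m_j-t_j}(z)}{Z_{m_j}(z)}=u_j.$$
Evaluating the new potential at the old $z$ therefore gives
$$\Phi(\mathcal L_j)\le\Phi(\mathcal L)\,u_j\prod_{i<j}(1-u_i).$$

All the new systems have fewer than $n$ vertices. By induction and Lemma 2.4,
$$N_r(\mathcal L)\le N_{r-1}(\mathcal L_0)+\sum_{j=1}^dN_r(\mathcal L_j)\le(201\mathrm e)^k\delta^{-r}\Phi(\mathcal L)^\gamma\big(\delta+(1-\delta)\big).$$
This is (4). $\square$

### 2.4 Finding a Test Cut

Here and in Section 2.5 we write $q=1-u$. The function $\omega$ is increasing, since $\omega'(u)\ge0.11/q-0.0155/\sqrt q>0$. Define the capped weight
$$F(u)=\min\{\omega(u),\,0.248\},\qquad F(1)=0.248.$$
We first compare $F$ with a linear function, on average.

**LEMMA 2.5.** *We have $\int_0^1(F(u)-0.245u)\,du\le0$. Moreover, for every $\beta>0$,*
$$\int_0^1\frac{F(u)-0.245u}{u+\beta}\,du\le0.$$

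**PROOF.** Let $g(u)=F(u)/u-0.245$. We begin by showing that $\int_0^1ug(u)\,du$ and $\int_0^1g(u)\,du$ are negative. Let $\alpha=\arcsin\sqrt{0.85}=1.17309\ldots$. Substituting $u=\sin^2 t$ in the square roots, we obtain
$$\begin{aligned}
\int_0^{0.85}\ln(1/q)\,du&=0.85+0.15\ln0.15&&<0.566,\\
\int_0^{0.85}(u+\sqrt{uq})\,du&=\frac{0.85^2}2+\frac\alpha4-\frac{\sin4\alpha}{16}&&<0.718,\\
\int_0^{0.85}\frac{\ln(1/q)}u\,du&=\sum_{j\ge1}\frac{0.85^j}{j^2}&&<1.181,\\
\int_0^{0.85}\frac{u+\sqrt{uq}}u\,du&=0.85+\alpha+\frac{\sin2\alpha}2&&<2.381.
\end{aligned}$$
Use $F\le\omega$ below $0.85$ and $F\le0.248$ above it. As $\ln(1/0.85)<0.163$,
$$\begin{aligned}
\int_0^1F(u)\,du&<0.11(0.566)+0.031(0.718)+0.248(0.15)<0.1218<0.245/2,\\
\int_0^1\frac{F(u)}u\,du&<0.11(1.181)+0.031(2.381)+0.248(0.163)<0.2442<0.245.
\end{aligned}$$
So both integrals involving $g$ are negative. This includes the first assertion of the lemma.

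Next we find where $g$ is negative. Since $0.248/u>0.245$, this happens exactly where
$$\rho(u):=\frac{\omega(u)}u=0.11\sum_{j\ge0}\frac{u^j}{j+1}+0.031+0.031\sqrt{q/u}$$
is below $0.245$. The second derivative of $\sqrt{q/u}$ is $(3-4u)/(4u^{5/2}q^{3/2})$, so $\rho$ is convex on $(0,3/4]$. On $[3/4,1)$ we have $\rho'(u)\ge0.055/q-0.024/\sqrt q>0$. Furthermore $\rho$ tends to infinity at both endpoints, and $\rho(1/2)<0.22$. Thus $g$ is negative precisely on an interval $(u_-,u_+)$ with $0<u_-<u_+<1$.

The function $\psi(u)=u/(u+\beta)$ is increasing and concave, with $\psi(0)=0$. Hence the line $A+Bu$ that agrees with $\psi$ at $u_-$ and $u_+$ has $A,B\ge0$. This line lies below $\psi$ where $g<0$, and above $\psi$ elsewhere. Therefore
$$\int_0^1g(u)\psi(u)\,du\le A\int_0^1g(u)\,du+B\int_0^1ug(u)\,du\le0.\qquad\square$$

**PROOF OF LEMMA 2.3.** Consider one list, of length $m$. For real $t\in[0,m+1]$ define
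$$u(t)=\frac{z^t-z^{m+1}}{1-z^{m+1}}\quad\text{if }z<1,\qquad u(t)=1-\frac t{m+1}\quad\text{if }z=1.$$
This function decreases from 1 to 0, and its values at $t=1,\dots,m$ are the $u_e$ of the list. If $z=1$, its derivative is constant. If $z<1$, then $u'=-(u+\beta)\ln(1/z)$ with $\beta=z^{m+1}/(1-z^{m+1})$. In both cases, a change of variables and Lemma 2.5 give the middle inequality in
$$\sum_{t=1}^mF(u(t))\le\int_0^{m+1}F(u(t))\,dt\le0.245\int_0^{m+1}u(t)\,dt\le0.245\Big(1+\sum_{t=1}^mu(t)\Big).$$
The outer inequalities hold by monotonicity. Summing over the lists, and using (3) and $n>200k$, we find
$$\sum_eF(u_e)\le0.245(n+k)<0.248(n-1)-0.0005n.\tag{5}$$

Call an edge *heavy* if its weight is at least $0.248$, and suppose there are $h$ heavy edges. They divide the vertices into $n'\ge n-h$ connected components. By (5), the other edges have total weight less than $0.248(n-1-h)\le0.248(n'-1)$. In particular $n'\ge2$. No heavy edge leaves a component, and each other edge leaves at most two. So the edges leaving some component have total weight less than $2\cdot0.248$. $\square$

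### 2.5 The Cost of Branching

For $0<u<1$ define
$$x(u)=\gamma\ln(1/q),\qquad b(u)=\frac{u^\gamma}{1-q^\gamma}-1.$$
We have $b\ge0$ because $u^\gamma+q^\gamma\ge1$. Also $b$ is decreasing: $u^\gamma/u$ decreases, while $(1-q^\gamma)/u$ increases because its numerator is convex and vanishes at $u=0$.

**LEMMA 2.6.** *For $0<u<1$, we have $\big(0.1131+b(u)\big)\,x(u)\le\omega(u)$.*

**PROOF.** Let $\tau=(1-\gamma)/\gamma<0.031$. Since $0.1131\gamma<0.11$, it suffices to show that $bx\le\tau(u+\sqrt{uq})$. Write
$$bx=\big((q^\gamma-q)+(u^\gamma-u)\big)\,\frac x{1-\mathrm e^{-x}}.$$
The last factor is at most $\mathrm e^{x/2}$, because $x\le2\sinh(x/2)$.

For the first summand, $q^\gamma-q=\mathrm e^{-x}(1-\mathrm e^{-\tau x})\le\tau x\mathrm e^{-x}$. Its contribution is therefore at most
$$\tau(1-\mathrm e^{-x})\,\mathrm e^{-x}\Big(\frac x{1-\mathrm e^{-x}}\Big)^2\le\tau(1-\mathrm e^{-x})\le\tau u.$$

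For the second summand, we claim that $u^\gamma-u\le\tau q\sqrt u$. With $t=u^{-1/2}$, the claim reads $t^{0.06}-1\le\tau(t-1/t)$. Equality holds at $t=1$. Comparing derivatives, it is enough to show $1.94\,t^{0.06}\le t+1/t$. Two applications of the arithmetic–geometric mean inequality give
$$1.94\,t^{0.06}\le1.94(0.94+0.06t)<1.88+0.1164t\le(0.8836t+1/t)+0.1164t.$$
This proves the claim. Since $\mathrm e^{x/2}\le q^{-1/2}$, the second summand contributes at most $\tau\sqrt{uq}$. $\square$

**PROOF OF LEMMA 2.4.** We may assume $d\ge1$. Put $x_j=x(u_j)$ and $b_j=b(u_j)$, and let $X=\sum_jx_j$ and $Y=\sum_jb_jx_j$. By Lemma 2.6,
$$0.1131X+Y\le0.496.\tag{6}$$
In particular $X<5$.

Divide $[0,X]$ into consecutive intervals of lengths $x_1,\dots,x_d$, and let $f$ equal $1+b_j$ on interval $j$. The integral of $f(t)\mathrm e^{-t}$ over interval $j$ is exactly $u_j^\gamma\prod_{i<j}(1-u_i)^\gamma$. The ordering of the $u_j$ makes $f$ nondecreasing, whereas $\mathrm e^{-t}$ decreases. By Chebyshev's integral inequality, the sum we must bound is
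$$\int_0^Xf(t)\mathrm e^{-t}dt\le\Big(1+\frac YX\Big)(1-\mathrm e^{-X})=1-\frac{1-\mathrm e^{-X}}X\,\big(\varphi(X)-Y\big),$$
where $\varphi(X)=X/(\mathrm e^X-1)$.

The function $\varphi(X)=\frac X2\coth\frac X2-\frac X2$ is convex, with $\varphi(3)=0.157187\ldots$ and $\varphi'(3)=-0.113027\ldots$. Its tangent at 3 gives $\varphi(X)\ge0.4962-0.1131X$. By (6), $\varphi(X)-Y\ge0.0002$. Finally $(1-\mathrm e^{-X})/X\ge1/(1+X)>1/6$, so the sum is at most $1-\delta$. $\square$

This completes the proof of Theorem 2.1.

## 3. LOWER BOUNDS

We now show that the coefficient $0.97$ cannot be reduced all the way to $1/2$.

**THEOREM 3.1.** *For each fixed $k\ge4$, there are $n$-vertex graphs with $k$ positive criteria and $\Omega(n^{2.006\lfloor k/4\rfloor})$ minimish cuts.*

We first find a four-criterion example that beats the quadratic count by a logarithmic factor. Composing one large instance with itself then turns this gain into a polynomial one.

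### 3.1 Threshold Cuts

A *network* is a connected multigraph with terminals $s$ and $t$, in which each edge has integer labels $\ell_1(e),\dots,\ell_k(e)$. Given thresholds $a\in\mathbb Z^k$, an edge is *on* if $\ell_i(e)<a_i$ for some $i$, and *off* otherwise. If the on edges form exactly two components and these separate $s$ from $t$, we call the resulting cut a *threshold cut*.

As in [Kar16], geometric costs make all such cuts minimish. If the network has $m$ edges, take $M=km+1$, $c_i(e)=M^{-\ell_i(e)}$ and $\mu_i=M^{a_i}$. Each off edge costs at most $k$, so the threshold cut costs less than $M$. Every other cut contains an on edge, which costs at least $M$. Parallel edges can be merged by adding their criteria. It therefore suffices to construct many threshold cuts.

Our composition replaces each edge by a two-terminal network, an operation going back to Moore and Shannon [MS56].

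**LEMMA 3.2.** *Suppose networks $H$ and $H'$, each with $k$ labels per edge, have $m$ and $m'$ edges and $K$ and $K'$ threshold cuts. Then some network with $k$ labels per edge and $mm'$ edges has at least $KK'$ threshold cuts.*

**PROOF.** Replace each edge $e'$ of $H'$ by a copy of $H$ whose terminals are the ends of $e'$. In this copy, give edge $e$ the labels $(\ell_i(e),\ell'_i(e'))$, compared lexicographically. These pairs can be replaced by integers in the same order.

Take threshold cuts $C$ of $H$ and $C'$ of $H'$, with thresholds $a$ and $a'$. Raise each $a_i$ to the least value of $\ell_i$ on an edge crossing $C$. All crossing edges stay off, so $a$ still produces $C$. Now apply the thresholds $(a_i,a'_i)$ to the new network.

If $e'$ is off in $H'$, the on edges in its copy are exactly those of $H$. The copy then has two components, one attached to each end of $e'$. If $e'$ is on, then $\ell_i'(e')<a_i'$ for some $i$. In its copy, an edge crossing $C$ with $\ell_i(e)=a_i$ is also on, so the whole copy is connected.

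We therefore obtain a threshold cut. It restricts to $C'$ on the vertices of $H'$, and to $C$ on the copy of any edge crossing $C'$. Different pairs $(C,C')$ thus give different cuts. $\square$

### 3.2 A Four-Criterion Network

We need a classical property of the Fibonacci lattice (see [Nie92]), whose short proof we include. Let $f_0=0,f_1=1,f_2=1,\dots$ be the Fibonacci numbers.

**LEMMA 3.3.** *Let $R=f_N$ and $\theta=f_{N-1}$. If integers $p$ and $y$ satisfy $0<|p|<R$ and $y\equiv p\theta\pmod R$, then $|py|\ge R/3$.*

**PROOF.** The vectors $\mathbf b_j=(f_j,(-1)^{j-1}f_{N-j})$ satisfy $\mathbf b_{j+1}=\mathbf b_j+\mathbf b_{j-1}$. The vectors $\mathbf b_0,\mathbf b_1$ form a basis of the lattice of solutions to $y\equiv p\theta$, so every consecutive pair does too.

Assume $p>0$, choose $j$ with $f_j\le p<f_{j+1}$, and write $(p,y)=A\mathbf b_j+B\mathbf b_{j+1}$ with integers $A,B$. The bounds on $p$ force $A\ne0$ and $AB\le0$. The second coordinates alternate in sign, so $|y|\ge f_{N-j}$. Finally, $R=f_{j+1}f_{N-j}+f_jf_{N-j-1}\le3f_jf_{N-j}$. $\square$

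**LEMMA 3.4.** *For some $m>1$, there is a network with four labels per edge, $m$ edges, and at least $m^{2.006}$ threshold cuts.*

**PROOF.** Take $R$ and $\theta$ as in Lemma 3.3, with $\mathrm e^{160}\le R\le2\mathrm e^{160}$. For each $x\in\{0,\dots,R-1\}$, create vertices $v_x$ and $w_x$, and choose $T(x)\in\{s,t\}$ independently and uniformly. Add the following $m=3R$ edges, reading vertex indices modulo $R$.

| Edge | Labels |
|---|---|
| $e_x=v_xv_{x+\theta}$ | $(x,\,-x,\,R,\,R)$ |
| $v_xw_x$ | $(R,\,R,\,x,\,R)$ |
| $w_xT(x)$ | $(R,\,R,\,R,\,-x)$ |

Since $\gcd(\theta,R)=1$, the edges $e_x$ form a single ring. We call the path $v_x,w_x,T(x)$ *spoke $x$*.

Let $I=[i_1,i_2]$ and $J=[j_1,j_2]$ be intervals in $\{0,\dots,R-1\}$, and use the thresholds $(i_1,\,-i_2,\,j_2+1,\,1-j_1)$. Then $e_x$ is off exactly when $x\in I$. Every spoke has at least one on edge, and both its edges are on exactly when $x\in J$.

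*Pairs that give cuts.* Fix an integer $h$ with $2000\le h\le R/100$, and let $D=\lceil R/(3h)\rceil\le 2R/(3h)$. Call $(I,J)$ *aligned* if $|I|=|J|=h$ and $J\equiv I+d\theta\pmod R$ for some integer $d$ with $-D<d\le D$.

Deleting the edges $e_x$ with $x\in I$ breaks the ring into $h$ arcs. If an arc has $p$ vertices, then $p\theta$ is congruent to a difference of two elements of $I$. Lemma 3.3 gives $p\ge D$. So for $x\in I$, the vertex $v_{x+d\theta}$ lies in the arc ending at $v_x$ when $d\le0$, and in the arc starting at $v_{x+\theta}$ when $d\ge1$. Each arc therefore meets exactly one spoke indexed by $J$.

It follows that an aligned pair gives exactly two components, separating $s$ from $t$. Each arc goes to the terminal of its spoke, so the arcs take independent, uniformly random sides.

There are $2D$ values of $d$, and they give distinct shifts modulo $R$. For each one, at least $R-2h\ge0.98R$ placements of $I$ make neither interval wrap around. The number of aligned pairs is thus at least
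$$\sum_{h=2000}^{\lfloor R/100\rfloor}0.98R\cdot\frac{2R}{3h}\ \ge\ \frac{1.96}3R^2\ln\frac R{200000}\ >\ 96.5R^2.$$

*Distinct cuts.* Call an aligned pair $(I,J)$ *good* if

1. both $e_{i_1}$ and $e_{i_2}$ cross its cut, and
2. no aligned pair $(I,J')$ with $J'\ne J$ gives the same cut.

Good pairs give distinct cuts. Indeed, condition 1 lets us read $I$ from the least and greatest indices of crossing ring edges, and condition 2 then determines $J$.

Condition 1 holds with probability $1/4$. For condition 2, suppose $J'$ comes from $d'\neq d$. Then $J'=J+y$ for an integer $y\equiv(d'-d)\theta\pmod R$. By Lemma 3.3, $|y|\ge R/(6D)\ge h/4$, so $|J'\setminus J|\ge500$. Given the values of $T$ on $J$, equality of the two cuts forces every value of $T$ on $J'\setminus J$. Hence condition 2 fails with probability at most $R\,2^{-500}<0.001$.

The expected number of good pairs is therefore at least $0.249\cdot96.5R^2>24R^2$. Fix a choice of $T$ with at least $24R^2$ good pairs. It uses both terminals, so the network is connected. Since $m=3R<\mathrm e^{162}$, we have $m^{0.006}<\mathrm e^{0.972}<8/3$. Thus $24R^2=\frac83m^2>m^{2.006}$. $\square$

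**PROOF OF THEOREM 3.1.** By Lemmas 3.2 and 3.4, for every $j\ge1$ there is a four-label network with $m^j$ edges and at least $m^{2.006j}$ threshold cuts. It has at most $m^j+1$ vertices.

As in [Kar16], we take $p=\lfloor k/4\rfloor$ copies and identify their corresponding terminals. Each copy uses four label coordinates of its own, and its other labels exceed all thresholds in use. We can choose the cuts in the copies independently. This gives $m^{2.006jp}$ threshold cuts on at most $pm^j+1$ vertices.

Take the largest $j$ with $pm^j+1\le n$, and pad to $n$ vertices with pendant edges that are always on. Since $m$ and $p$ are constants, $m^j=\Omega(n)$. $\square$

## 4. PROBLEM GENERALIZATIONS

Theorem 2.2 makes no reference to minimum cuts, so it can replace the interleaving count in other applications of the Contraction Algorithm. A vertex partition *survives to $r$ vertices* if the algorithm, halted as soon as at most $r$ vertices remain, has merged no two vertices from different parts.

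**THEOREM 4.1.** *Fix $k$ and $r$. Let $\mathcal F$ be a family of vertex partitions of a graph or hypergraph with $k$ nonnegative criteria. Suppose each member of $\mathcal F$ survives to $r$ vertices with probability at least $p$ under some admissible $\mu$. Then $|\mathcal F|=O(n^{0.97k}/p)$.*

**PROOF.** Generate random lists as in Section 2.1. Before thinning, replace each hyperedge by the edges of a path through its vertices, listed consecutively. With probability at least $p$, a given member of $\mathcal F$ is a coarsening of a prefix partition with at most $r$ blocks. By Theorem 2.2 there are $O(n^{0.97k})$ such prefix partitions, and each has at most $r^r$ coarsenings. Taking expectations finishes the proof. $\square$

**COROLLARY 4.2.** *Fix $k$, $\alpha\ge1$ and $\ell\ge2$. In a graph with $k$ nonnegative criteria, $O(n^{0.97k+\alpha\ell})$ of the $\ell$-way cuts are within a factor $\alpha$ of the minimum $\ell$-way cut for some admissible $\mu$.*

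**PROOF.** Gupta, Harris, Lee and Li [GHLL22, Theorem 1] show that each such cut survives to $\mathrm{poly}(\alpha,\ell)$ vertices with probability $\Omega(n^{-\alpha\ell})$. $\square$

**COROLLARY 4.3.** *Fix $k$ and $\alpha\ge1$ with $2\alpha$ an integer. In a hypergraph of constant rank with $k$ nonnegative criteria, $O(n^{0.97k+2\alpha})$ cuts are within a factor $\alpha$ of minimum for some admissible $\mu$.*

**PROOF.** Kogan and Krauthgamer [KK15] show that each such cut survives to a constant number of vertices with probability $\Omega(n^{-2\alpha})$. $\square$

## 5. AN ENUMERATION ALGORITHM

**THEOREM 5.1.** *For fixed $k$ and nonnegative rational criteria, the minimish cuts can be listed with high probability in time $O(n^{0.97k}L^{C})$, where $L$ is the input length and $C$ is an absolute constant.*

**PROOF.** We first list a superset of the two-block prefix partitions of a list system. If $n\le200k$, we use exhaustive search. Otherwise we find a test cut, output it, and recurse on $\mathcal L_1,\dots,\mathcal L_d$. Branch 0 needs no recursion, since its only possible two-block partition is the test cut itself.

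Finite precision is enough to find the test cut. The sum $\sum_eu_e$ is nondecreasing in $z$, and is at most $k$ at $z=1/2$. The largest $z^*\in(0,1]$ satisfying (3) is therefore a minimizer in the definition of $\Phi$. We use instead the largest multiple $z$ of $1/(10^6n)$ in $(0,1]$ satisfying (3). Since $z\ge1/2$, this increases our bounds on the $\Phi(\mathcal L_j)$ by a factor of at most $(z^*/z)^n\le\exp(2\cdot10^{-6})$.

Lemma 2.3 uses no property of $z$ other than (3), and its proof is constructive. There are fewer than $kn$ edges, so the slack in (5) lets us round each weight up by as much as $10^{-4}/k$. Each call thus takes polynomial time, and
$$\sum_{j\ge1}\Phi(\mathcal L_j)^\gamma\le(1-\delta/2)\,\Phi(\mathcal L)^\gamma.$$
By induction there are at most $(2/\delta)\Phi(\mathcal L)^\gamma=O(n^{0.97k})$ calls.

Run this procedure on $O(kn^2\log n)$ independent list systems from Section 2.1. Each list can be generated by weighted sampling without replacement. By Theorem 2.1 and a union bound, every minimish cut is output with high probability.

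Finally, we remove duplicates and test the candidates as in [Kar16]. A cut is minimish exactly when some $\mu\ge0$ gives it cost 1 and gives every cut cost at least 1. A min-cut computation is a separation oracle for this linear program, so the Ellipsoid Algorithm decides feasibility in polynomial time [GLS88]. $\square$

## 6. DISCUSSION AND OPEN PROBLEMS

The main open problem is to find the right coefficient of $k$ between $0.5015$ and $0.97$. We have not tried to optimize either constant. Our recursion profits from only one test cut at each step, although a single truncation may lower the degrees of many vertices. An analysis that credits all of them might give a larger saving.

Small values of $k$ need further ideas. The reduction to prefix partitions costs a factor of $n^2$, and our potential does not exploit the requirement that the number of merges be exactly $n-2$. It would be interesting to know the correct exponent for four criteria, which Theorem 3.1 shows to exceed 2.

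Finally, like Karger's argument, ours needs each criterion to be nonnegative. We do not know whether a coefficient below 1 is possible in the setting of [AMMQ15], where only the combined costs must be nonnegative.
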